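# How Much Information Can Depth Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide network generalises when its solutions have low information content. This suggests a question: *how far can the information content be lowered by adding layers?* This paper answers it, up to absolute constants, for the relu networks studied by Bernstein and Yue (2021). Moving from depth $\ell\ge3$ to depth $L\geq\ell$ can divide the information content by at most $O((L/\ell)^3)$, and can multiply it by at most $O((L/\ell)^4)$. Both bounds hold for every labelled set of points on a sphere, with no dependence on the number of points or the dimension. A second question follows: *are the unequal exponents real?* They are. Two explicit datasets of size polynomial in $L$ attain the two bounds, simultaneously at every depth up to $L$. Sampling from these datasets separates the true test errors of deep and shallow networks by the same powers of $L$, up to logarithms.

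## 1 Introduction

A generalisation bound that depends on the architecture invites one to improve the bound by changing the architecture. Bernstein and Yue (2021) give such a bound. They identify the information content of an infinitely wide network with the negative log probability of a Gaussian orthant, and use PAC-Bayes to control the test error of a typical solution. For their multilayer perceptrons (MLPs), depth is the only architectural choice left, and their last experiment shows that it affects the bound. How large can this effect be? Could some task need exponentially fewer bits at large depth? Could a single extra layer ruin a good bound?

At finite width, one extra layer can save exponentially many neurons (Safran, 2026). At infinite width, deep and shallow relu kernels have the same function space (Bietti and Bach, 2021). Neither fact says how much *probability* a network assigns to a labelling. This paper shows that the rule for that quantity is:

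$$\frac{1}{(\text{depth ratio})^3}\;\lesssim\;\frac{\#\,\text{bits stored by the deeper network}}{\#\,\text{bits stored by the shallower network}}\;\lesssim\;(\text{depth ratio})^4,$$

and that neither side can be improved. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

Section 2 places the results in context. Section 3 recalls information content and its link to generalisation. Section 4 splits information content into a signal term and a noise term. Section 5 uses this split to compare depths, and Section 6 constructs the extremal datasets. All proofs are in Appendix A.

## 2 Related Work

*If two networks can express the same functions, must they find the same things easy to learn?*

**Information in a wide network.** Valle-Pérez et al. (2019) combined PAC-Bayes with the Gaussian process limit of wide networks, and Valle-Pérez and Louis (2020) compared the resulting bound across architectures numerically. Bernstein and Yue (2021) gave an exact expression and a closed-form upper bound for the information content. Their closed form is at least $n/5$ on $n$ datapoints, so it cannot resolve the regime in which the certified error is small. Hanin and Jiang (2026) study, to first order in a joint limit of depth, width and sample size, when depth raises the Bayesian evidence of shaped networks.

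**Depth in the kernel limit.** The closest earlier results concern function spaces. Bietti and Bach (2021) prove that relu kernels of all depths $L\geq3$ have the same eigenvalue decay, with a leading constant that depends on the dimension and grows linearly in $L$. Chen and Xu (2021) obtain a similar equivalence for tangent kernels through Taylor coefficients at fixed depth. Inserting such an equivalence into the Gaussian density compares information contents only up to an *additive* error of order $n$, which swamps any useful bound.

Daniely et al. (2016) and Liang and Tran-Bach (2020) develop the power series view of deep kernels. Hayou et al. (2019) show that correlations approach one at rate $L^{-2}$. Matzberger and Prochno (2026) determine a different cost of depth, namely the error in recovering an input from noisy activations.

**Gaussian inequalities.** The three lemmas below adapt existing methods, and the methods are not claimed as new. Lemma 1 applies a symmetrisation in the style of Milman and Pajor (2000) to an analogue of the concentration function of van der Vaart and van Zanten (2008). Lemma 2 follows Royen (2014) in expanding the Laplace transform of squared Gaussians in principal minors. Lemma 3 combines the classical change of variable at a parabolic fixed point (Milnor, 2006) with singularity analysis (Flajolet and Odlyzko, 1990).

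**This paper's contributions.** The first is a multiplicative comparison of information content across depths that holds for every dataset (Theorem 1). No earlier comparison that is uniform in the data is known to the author. The second is a pair of constructions showing that both exponents are optimal (Theorem 2). The third transfers both separations to true test error (Theorem 3).

## 3 Information: Kernels, Orthants & PAC-Bayes

Inputs are rescaled to be unit vectors. With the normalisation of Bernstein and Yue (2021, Theorem 2), a random infinitely wide relu MLP with $L$ layers is a centred Gaussian process $f$ with covariance $\rho_L(x\cdot x')$, where

$$\rho_L:=\underbrace{h\circ\dots\circ h}_{L-1\text{ times}},\qquad h(t):=\tfrac1\pi\Big[\sqrt{1-t^2}+t(\pi-\arccos t)\Big].$$

This kernel is due to Cho and Saul (2009).

**Definition 1.** For a covariance matrix $\Sigma$ and labels $c\in\{\pm1\}^n$, let

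$$\mathcal I(\Sigma,c):=-\ln\mathbb P_{z\sim\mathcal N(0,\Sigma)}[c_iz_i>0\text{ for all }i].$$

A dataset $S$ with inputs $x_1,\dots,x_n$ and labels $c$ has *information content at depth $L$* given by $\mathcal I_L[S]:=\mathcal I(\Sigma_L,c)$, where $(\Sigma_L)_{ij}:=\rho_L(x_i\cdot x_j)$.

Repeating a labelled point changes nothing, so repeats are deleted and inputs are taken to be distinct.

Let $\varepsilon_L$ be the expected test error of the depth $L$ network $f$, conditioned on fitting $S$. The realisable PAC-Bayes theorem (Valle-Pérez et al., 2019; Bernstein and Yue, 2021, Theorems 1 and 4) states that, with probability at least $1-\delta$ over $n\ge2$ iid datapoints,

$$\varepsilon_L\le\mathcal B_L:=\frac{\mathcal I_L[S]+\ln(2n/\delta)}{n-1}.\tag{1}$$

A lower bound on $\mathcal I_L$ therefore limits this certificate, however accurately the orthant probability is computed.

## 4 Information via Signal and Noise

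One way for a random function to fit the labels is to carry a signal of size $u_i$ in the correct direction at each $x_i$, along with noise too small to overturn it. The cost of small noise is

$$\psi_\Sigma(u):=-\ln\mathbb P_{z\sim\mathcal N(0,\Sigma)}[\,|z_i|\le u_i\text{ for all }i\,],\qquad u\in(0,\infty)^n.$$

The first lemma says that this way of fitting is optimal up to a factor of two. The symbol $\odot$ denotes the elementwise product.

**Lemma 1 (Signal and noise).** *For positive definite $\Sigma$, let*

$$\mathcal J(\Sigma,c):=\inf_{u>0}\Big[\tfrac12(c\odot u)^T\Sigma^{-1}(c\odot u)+\psi_\Sigma(u)\Big].$$

*Then $\mathcal I(\Sigma,c)\le\mathcal J(\Sigma,c)\le2\,\mathcal I(\Sigma,c)$. Consequently, if $\Sigma\preceq\alpha\Sigma'$ and $\Sigma'\preceq\beta\Sigma$, then*

$$\mathcal I(\Sigma',c)\le2\alpha\beta\,\mathcal I(\Sigma,c).\tag{2}$$

Equation 2 has no dependence on $n$. Applied to depth, it gives the exponent four in both directions. Reaching the exponent three requires a comparison of noise that the semidefinite order cannot see.

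**Lemma 2 (Decorrelated noise).** *Let $A$ and $M$ be positive semidefinite, with $M_{ii}=1$ for all $i$. Then $\psi_A(\sqrt2\,u)\le\psi_{A\odot M}(u)$ for all $u>0$.*

In words, weakening correlations in this way cannot make noise much easier to confine.

## 5 Information versus Depth

### 5.1 The Kernel at Every Depth

Write $\rho_L(t)=\sum_{k\ge0}a_{L,k}t^k$, and let $\sigma_L^2:=1-a_{L,0}$ be the variance of the non-constant part of the network.

**Lemma 3 (Kernel coefficients).** *The constant term $a_{L,0}\in[1/\pi,1]$ increases with $L$. Uniformly over $L\ge3$ and $k\ge1$,*

$$a_{L,k}\asymp\frac{L}{\sqrt k\,(L^2+k)^2},\qquad\text{and hence}\qquad\sigma_L^2\asymp L^{-2}.$$

So depth shrinks the lowest non-constant degrees by $L^3$, and amplifies the degrees beyond $L^2$ by $L$.

### 5.2 The Limits of Depth

**Theorem 1 (Depth comparison).** *For all depths $3\le\ell\le L$, and every dataset $S$ of any size and dimension,*

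$$\Big(\frac{\ell}{L}\Big)^3\,\mathcal I_\ell[S]\;\lesssim\;\mathcal I_L[S]\;\lesssim\;\Big(\frac L\ell\Big)^4\,\mathcal I_\ell[S].$$

*The same inequalities hold with $\mathcal B$ in place of $\mathcal I$.*

For intuition, set $\ell=3$. Depth helps most when the signal has high degree and the noise is coarse. The signal is then $L$ times cheaper and the noise variance is $L^2$ times smaller. Depth hurts most when the signal has low degree and the noise is fine. The signal is then $L^3$ times dearer and the noise variance is $L$ times larger.

In particular, doubling the depth changes the information content by at most an absolute factor. Searching the depths $3,6,12,\dots$ therefore finds the best certificate over all $L\geq 3$, up to a constant.

The lower bound needs $\ell\ge3$. The odd part of a two-layer network is linear. Such a network cannot be positive on three unit vectors that sum to zero and negative on their antipodes, so that dataset has $\mathcal I_2=\infty$.

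## 6 Examples

### 6.1 Datasets

Fix $L$ and set $s:=1/L$. Each input has a *shared* part $q\in\mathbb R^D$ and a *private* direction $e'_j$:

$$x(q,j):=q+\sqrt{1-\|q\|^2}\;e'_j.$$

The vectors $e'_j$ are orthonormal, and are orthogonal to $\mathbb R^D$. A *square* is a set $Q=\{s(\pm e_i\pm e_{i'})\}\subset\mathbb R^D$ with $i<i'$. Each of its four corners has an XOR label $y(q):=\operatorname{sign}(q_iq_{i'})$. A *block* is a set of four inputs $\{x(q,j):q\in Q\}$ with a common private direction.

| Dataset | $D$ | Inputs | Labels |
|---|---|---|---|
| $S_\downarrow$, crowd | $2$ | $L^{10}$ points per corner, each with its own private direction | $y(q)$ |
| $S_\downarrow$, exceptions | $2$ | $L^5$ blocks, each with its own further private direction | $-y(q)$ |
| $S_\uparrow$ | $L^7$ | one block for every square and every $j\le L^7$ | $y(q)$ |

In $S_\downarrow$, the crowd forces a shared signal to rise above coarse noise, and each exception must then cancel that signal at a fine scale. In $S_\uparrow$, a single quadratic fits every label, and the main obstacle is the roughness of the network.

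### 6.2 Results

**Theorem 2 (Both exponents are optimal).** *For every $L\ge3$, and simultaneously for all $3\le\ell\le L$,*

$$\mathcal I_\ell[S_\downarrow]\asymp\ell^{-3}\cdot L^8\ln L,\qquad\mathcal I_\ell[S_\uparrow]\asymp\ell^{4}\cdot L^{15}\ln L.$$

Thus each side of Theorem 1 is attained, up to an absolute constant, for every pair of depths.

Theorem 1 and Equation 1 also let a certificate at one depth control the true error at another. Each of the bounds $\varepsilon_3\lesssim L^3\mathcal B_L$ and $\varepsilon_L\lesssim L^4\mathcal B_3$ holds with probability at least $1-\delta$. The last result shows that these are tight up to logarithms.

**Theorem 3 (Separation of test errors).** *Let $L$ be sufficiently large and set $\delta=1/L$. For each statement below, there are a noiseless data distribution and a sample size polynomial in $L$ for which it holds with probability at least $1-2/L$:*

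1. $\varepsilon_3\gtrsim1$, *while* $\varepsilon_L\le\mathcal B_L\lesssim L^{-3}\ln^2L$;
2. $\varepsilon_L\gtrsim1$, *while* $\varepsilon_3\le\mathcal B_3\lesssim L^{-4}\ln^2L$.

## 7 Conclusion

This paper has determined how far the choice of depth can move the generalisation bound of Bernstein and Yue (2021). The greatest possible gain is cubic in the depth ratio, and the greatest possible loss is quartic. Networks with identical function spaces can therefore generalise very differently, but their information contents admit no superpolynomial depth separation beyond two layers.

The results concern infinite width, and the absolute constants have not been evaluated. The extremal datasets have dimension polynomial in $L$, which leaves open the optimal exponents in a fixed dimension.

## A Proofs

Vector inequalities are read elementwise. Four published results are used.

- **Anderson (1955).** If $0\preceq A\preceq B$, then $\psi_A\le\psi_B$.
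- **Šidák (1967).** A centred Gaussian vector satisfies $\mathbb P[|z|\le u]\ge\prod_i\mathbb P[|z_i|\le u_i]$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Oppenheim (1930).** If $A,M\succeq0$, then $\det(A\odot M)\ge\det A\cdot\prod_iM_{ii}$.

An elementary shift inequality is also needed. Let $Z=Z'+\sum_i\Delta_ib_i$, where the $b_i$ are fixed vectors, and the vector $Z'$ and the scalars $\Delta_i$ are independent centred Gaussians. For any symmetric set $B$ and any numbers $\theta_i$,

$$\mathbb P\Big[Z\in B+\sum_i\theta_ib_i\Big]\ge\exp\Big(-\sum_i\frac{\theta_i^2}{2\operatorname{Var}\Delta_i}\Big)\,\mathbb P[Z\in B].\tag{3}$$

To see this, translate each $\Delta_i$ by $\theta_i$. The density ratio is the displayed exponential times $\exp(-\sum_i\theta_i\Delta_i/\operatorname{Var}\Delta_i)$. By symmetry of $B$, the latter factor may be replaced by a hyperbolic cosine, which is at least one.

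### Proof of Lemma 1

Conjugating $\Sigma$ by $\operatorname{diag}(c)$ leaves $\psi_\Sigma$ unchanged, so assume that all labels are $+1$. Let $p=\mathrm e^{-\mathcal I}$ and $P=\mathcal N(0,\Sigma)$.

The box $\{|z-u|\le u\}$ lies in the closed orthant. Equation 3, applied in whitened coordinates, gives $p\ge\exp(-\frac12u^T\Sigma^{-1}u-\psi_\Sigma(u))$. Hence $\mathcal I\le\mathcal J$.

Next, draw $z,z'\sim P$ independently. Then $U=(z+z')/\sqrt2$ and $W=(z-z')/\sqrt2$ are also independent draws from $P$. Both $z$ and $z'$ are positive exactly when $|W|<U$. Therefore

$$p^2=\mathbb E\,F(U),\qquad F(u):=\mathbb P[|W|\le u].$$

The set $\{(u,w):|w|\le u\}$ is convex, so $\psi_\Sigma=-\ln F$ is convex by Prékopa's theorem. Let $P'$ have density $F/p^2$ with respect to $P$, and let $\bar u>0$ be its mean. Then

$$2\mathcal I=\mathrm{KL}(P'\|P)+\mathbb E_{P'}\psi_\Sigma\ge\tfrac12\bar u^T\Sigma^{-1}\bar u+\psi_\Sigma(\bar u)\ge\mathcal J.$$

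The first inequality uses Jensen's inequality and the identity $\mathrm{KL}(P'\|P)=\mathrm{KL}(P'\|\mathcal N(\bar u,\Sigma))+\frac12\bar u^T\Sigma^{-1}\bar u$.

For Equation 2, evaluate the objective for $\Sigma'$ at $\sqrt\beta\,u$. Anderson's inequality gives $\psi_{\Sigma'}(\sqrt\beta\,u)\le\psi_\Sigma(u)$. Also $\Sigma'^{-1}\preceq\alpha\Sigma^{-1}$ and $\alpha\beta\ge1$. Hence $\mathcal J(\Sigma',c)\le\alpha\beta\,\mathcal J(\Sigma,c)$. ∎

### Proof of Lemma 2

Let $B=A\odot M$. Draw $X,X'\sim\mathcal N(0,A)$ and $Y,Y'\sim\mathcal N(0,B)$ independently. Set $U_i=(X_i^2+X_i'^2)/2$ and $V_i=(Y_i^2+Y_i'^2)/2$. For $\lambda>0$, a Gaussian integral gives $\mathbb E\,\mathrm e^{-\lambda\cdot U}=1/d_A(\lambda)$, where

$$d_A(\lambda):=\det(\mathbb I+\operatorname{diag}(\lambda)A)=\sum_{J\subseteq\{1,\dots,n\}}\det(A_J)\prod_{i\in J}\lambda_i$$

and $A_J$ is a principal submatrix. The same holds for $V$ and $B$. By Fubini's theorem,

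$$\int_{t\ge0}\mathrm e^{-\lambda\cdot t}\big(\mathbb P[U\le t]-\mathbb P[V\le t]\big)\,\mathrm dt=\sum_J\frac{\det B_J-\det A_J}{d_A(\lambda)\,d_B(\lambda)}\prod_{i\notin J}\frac1{\lambda_i}.$$

Each numerator is non-negative by Oppenheim's inequality. The factor $1/(d_Ad_B)$ is the Laplace transform of the law of $U+V$. The final product is the Laplace transform of Lebesgue measure on the face $\{t\ge0:t_J=0\}$.

The right side is therefore the Laplace transform of a non-negative measure. By uniqueness of Laplace transforms, $\mathbb P[U\le t]\ge\mathbb P[V\le t]$ for almost every $t$. By right continuity, this holds for every $t$. Finally,

$$\mathbb P[|X|\le\sqrt2u]^2\ge\mathbb P[U\le u\odot u]\ge\mathbb P[V\le u\odot u]\ge\mathbb P[|Y|\le u]^2.\qquad∎$$

### Proof of Lemma 3

Let $F_m$ be the $m$-fold iterate of $h$. Take $m=L-1\ge2$, and write $a_k=a_{L,k}$. The aim is to show that $a_k\asymp\lambda_k:=mk^{-1/2}(m^2+k)^{-2}$.

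Direct calculation gives

$$h(0)=\tfrac1\pi,\qquad h'(0)=\tfrac12,\qquad h(1)=h'(1)=1,\qquad h''(z)=\tfrac1\pi(1-z^2)^{-1/2}.$$

So the coefficients of $h$ are non-negative and sum to one, and those of even degree $k$ are $\asymp(k+1)^{-5/2}$. Strict convexity gives $h(t)>t$ on $[0,1)$. Hence $F_m(0)$ increases to one, which proves the claim about the constant term.

**Step 1: near $z=1$.** Put $w=(1-z)^{-1/2}$, so that $|\arg w|<\pi/4$ on the open unit disc. Integrating $h''$ twice from $z=1$ gives

$$1-h(z)=w^{-2}\big(1-2\gamma/w+O(w^{-3})\big),\qquad\gamma:=\tfrac{\sqrt2}{3\pi}.$$

The bracket is a power series in $1/w$ that converges for large $|w|$. In the variable $w$, the map $h$ thus becomes an analytic map $T$ with

$$T(w)=w+\gamma+O(1/w),\qquad T'(w)=1+O(1/w^2).$$

When $\operatorname{Re}w$ is large, $T$ increases the real part by at least $\gamma/2$. So on the sector $|\arg w|\le\pi/3$, $|w|\ge R$, with $R$ a large constant, the iterates satisfy $|T^j(w)|\gtrsim|w|+j$. Summing the errors along the orbit gives

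$$T^m(w)=w+\gamma m+O\Big(\frac m{|w|}\Big),\qquad(T^m)'(w)=1+O\Big(\frac m{|w|(|w|+m)}\Big).$$

The formula $F_m(z)=1-T^m(w)^{-2}$ continues $F_m$ analytically to all $z$ for which $w$ lies in this sector. Compare it with $G_m(z):=1-(w+\gamma m)^{-2}$. Differentiating both,

$$G_m'(z)=\Big(\frac w{w+\gamma m}\Big)^3,\qquad F_m'(z)=G_m'(z)\Big[1+O\Big(\frac m{|w|(|w|+m)}\Big)\Big].\tag{4}$$

Suppose that $|z|<1$ and $|1-z|\le\delta_0$, for a small constant $\delta_0$. The disc of radius $|1-z|/2$ about $z$ maps into the sector. Cauchy's estimate for $F_m'-G_m'$ on that disc yields

$$|F_m'''(z)-G_m'''(z)|\lesssim\frac m{|1-z|}\Big(\frac{|w|}{|w|+m}\Big)^4.\tag{5}$$

**Step 2: away from $z=1$.** For each fixed real $t<1$ close enough to one, Equation 4 gives $F_m'(t)\asymp m^{-3}$, with constants depending on $t$. This has two consequences. First, by positivity of the coefficients and Cauchy's estimate, the first three derivatives of $F_m$ are $O(m^{-3})$ on any fixed compact subdisc. Second, for a fixed large $j$ and all $m>j$,

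$$F_m'(0)=F_{m-j}'(F_j(0))\,F_j'(0)\gtrsim m^{-3}.\tag{6}$$

The lower bound extends to the finitely many smaller $m$, since $F_m'(0)>0$.

On the set $\{|z|\le1,\ |1-z|\ge\delta_0\}$, the modulus of $h$ is bounded away from one, because its constant and linear coefficients are both positive. On the same set, $|h'|\le1$ and $|h''|+|h'''|\lesssim|1+z|^{-3/2}$. Apply the chain rule to $F_m=F_{m-1}\circ h$, and Cauchy's estimate to $G_m'=(1+\gamma m\sqrt{1-z})^{-3}$. This gives

$$|F_m'''(z)|+|G_m'''(z)|\lesssim m^{-3}|1+z|^{-3/2}.\tag{7}$$

**Step 3: extracting coefficients.** Let $g_k$ be the $k$th coefficient of $G_m$, with $k\ge3$. On the circle $|z|=1-1/k$, one has $|w|\le\sqrt k$. The integrals of $|1-z|^{-1}$ and $|1+z|^{-3/2}$ around this circle are $O(\ln k)$ and $O(\sqrt k)$. Cauchy's formula, with Equations 5 and 7, gives

$$|a_k-g_k|\lesssim\frac{m\ln k}{k\,(m^2+k)^2}+m^{-3}k^{-5/2}=\lambda_k\Big[\frac{\ln k}{\sqrt k}+\Big(\frac1k+\frac1{m^2}\Big)^2\Big].\tag{8}$$

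The function $G_m$ is bounded and analytic off $[1,\infty)$. Collapsing the contour onto this cut, and writing $b=\gamma m$,

$$g_k=\frac1\pi\int_0^\infty\frac{2b\,x^{3/2}}{(1+b^2x)^2}\,\frac{\mathrm dx}{(1+x)^{k+1}}\asymp\frac{b\,k^{-5/2}}{(1+b^2/k)^2}\asymp\lambda_k.$$

For the lower estimate of the integral, restrict to $x\le1/k$. For the upper estimate, substitute $x=y/k$, and use $1+b^2y/k\ge\min(1,y)(1+b^2/k)$ and $(1+y/k)^{k+1}\ge(1+y/3)^3$.

Equation 8 now gives $a_k\lesssim\lambda_k$ for all $k\ge3$, and Step 2 covers $k\le2$. Equation 8 also gives $a_k\gtrsim\lambda_k$ once both $k$ and $m$ exceed an absolute constant.

**Step 4: the remaining lower bounds.** Coefficient by coefficient, $h\circ h$ dominates $h/2+h^2/(2\pi)$, which dominates $h/2+zh/(4\pi)$. So the $k$th coefficient of $F_2$ is $\gtrsim k^{-5/2}$, for either parity of $k$. Likewise $F_m=F_{m-2}\circ F_2$ dominates $F_{m-2}'(0)F_2$. By Equation 6,

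$$a_k\gtrsim m^{-3}k^{-5/2}=\lambda_k\Big(\frac1k+\frac1{m^2}\Big)^2.$$

This is $\gtrsim\lambda_k$ whenever $k$ or $m$ is bounded. Hence $a_k\asymp\lambda_k$ in all cases, and summing over $k\ge1$ gives $\sigma_L^2\asymp L^{-2}$. ∎

### Proof of Theorem 1

Let $r=L/\ell$, and let $\Gamma$ be the Gram matrix of the inputs. Then $\Sigma_L=\sum_ka_{L,k}\Gamma^{\odot k}$, and each elementwise power is positive semidefinite. Since the inputs are distinct, $\Gamma^{\odot2k}+\Gamma^{\odot(2k+1)}\to2\mathbb I$. All coefficients are positive, so $\Sigma_\ell$ and $\Sigma_L$ are positive definite.

Lemma 3 gives $r^{-3}\lesssim a_{L,k}/a_{\ell,k}\lesssim r$ for every $k\geq 0$. Hence, for an absolute constant $C$,

$$\Sigma_\ell\preceq Cr^3\,\Sigma_L,\qquad\Sigma_L\preceq Cr\,\Sigma_\ell.\tag{9}$$

Equation 2 then gives the upper bound $\mathcal I_L\lesssim r^4\mathcal I_\ell$.

For the lower bound, write $\Sigma_L=a_{L,0}\mathbf 1\mathbf 1^T+A_L$, and likewise at depth $\ell$. Let $b_k\ge0$ be the coefficients of the $(L-\ell)$-fold iterate of $h$, so that $\rho_L=\sum_kb_k\rho_\ell^k$. Factoring each difference of powers,

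$$\rho_L(t)-a_{L,0}=\big(\rho_\ell(t)-a_{\ell,0}\big)\,\mu(t),\qquad\mu(t):=\sum_{k\ge1}b_k\sum_{i=0}^{k-1}\rho_\ell(t)^i\,a_{\ell,0}^{\,k-1-i}.$$

The series $\mu$ has non-negative coefficients, and $\mu(1)=\sigma_L^2/\sigma_\ell^2$. So $M_{ij}:=\mu(x_i\cdot x_j)/\mu(1)$ defines a positive semidefinite matrix with unit diagonal, and

$$A_L=(\sigma_L/\sigma_\ell)^2\,A_\ell\odot M.$$

By Lemma 2 and Anderson's inequality,

$$\psi_{A_\ell}\big(\sqrt2\,(\sigma_\ell/\sigma_L)\,u\big)\le\psi_{A_L}(u)\le\psi_{\Sigma_L}(u).$$

The constant part satisfies $a_{\ell,0}\mathbf 1\mathbf 1^T\preceq\Sigma_L$, so confining it to $[-u,u]$ also costs at most $\psi_{\Sigma_L}(u)$. A draw from $\mathcal N(0,\Sigma_\ell)$ is the sum of these two independent parts. Confining both gives

$$\psi_{\Sigma_\ell}(\kappa u)\le2\psi_{\Sigma_L}(u),\qquad\kappa:=1+\sqrt2\,\sigma_\ell/\sigma_L\lesssim r.$$

By Equation 9, $\Sigma_\ell^{-1}\preceq Cr\,\Sigma_L^{-1}$. Evaluating the objective for $\Sigma_\ell$ at $\kappa u$ therefore gives

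$$\mathcal J(\Sigma_\ell,c)\le\max(Cr\kappa^2,2)\,\mathcal J(\Sigma_L,c).$$

Lemma 1 yields $\mathcal I_\ell\lesssim r^3\mathcal I_L$. The claims for $\mathcal B$ follow because $r\ge1$ and the term $\ln(2n/\delta)$ is common to both depths. ∎

### Proof of Theorem 2

Assume that $L$ exceeds a large absolute constant. The remaining cases involve finitely many positive, finite numbers. Two tail bounds for $g\sim\mathcal N(0,1)$ will be used: $\mathbb P[g>t]\le\mathrm e^{-t^2/2}$ for $t\geq0$, and $\mathbb P[g>\sqrt{\ln L}]\ge1/L$.

**Shared and private processes.** At depth $\ell$, the network may be realised as

$$f(x(q,j))=\bar f(q)+\xi_j(q).$$

Here $\bar f,\xi_1,\xi_2,\dots$ are independent centred Gaussian processes. The covariance of $\bar f$ is $\rho_\ell(q\cdot q')$, and that of each $\xi_j$ is

$$\rho_\ell\Big(q\cdot q'+\sqrt{1-\|q\|^2}\sqrt{1-\|q'\|^2}\Big)-\rho_\ell(q\cdot q').$$

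This is positive semidefinite by the binomial theorem. At any corner, $\xi_j(q)$ has variance $\omega_\ell^2:=1-\rho_\ell(2s^2)\le\sigma_\ell^2$. Also $\omega_3\asymp1$.

For $g\in\{\bar f,\xi_1,\xi_2,\dots\}$, define the XOR component

$$\Delta_Qg:=\tfrac14\sum_{q\in Q}y(q)g(q).$$

Flipping either coordinate of $Q$ preserves the law of $g$ and negates $\Delta_Qg$. Every corner of a different square is fixed by one of these two flips, so the value of $g$ there is uncorrelated with $\Delta_Qg$. For $q\in Q$, the same flips give $\operatorname{Cov}(g(q),\Delta_Qg)=y(q)\operatorname{Var}\Delta_Qg$. This proves:

> **(★)** $\Delta_Qg$ is independent of the collection formed by the values of $g$ on all other squares and the residuals $g(q)-y(q)\Delta_Qg$ for $q\in Q$.

In particular, Equation 3 may be used to shift XOR components.

Let $\bar v_\ell:=\operatorname{Var}\Delta_Q\bar f$ and $v_\ell:=\operatorname{Var}\Delta_Q\xi_j$. Then

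$$4\bar v_\ell=\rho_\ell(2s^2)-2\rho_\ell(0)+\rho_\ell(-2s^2),$$

$$4(\bar v_\ell+v_\ell)=\sum_ka_{\ell,k}\big[1-2(1-2s^2)^k+(1-4s^2)^k\big].$$

By Lemma 3, the first expression is $\asymp a_{\ell,2}s^4\asymp\ell^{-3}L^{-4}$. The bracket in the second is a second difference of $t\mapsto t^k$. It is non-negative, it is $O(\min(k^2s^4,1))$, and it is $\gtrsim1$ for $L^2/2\le k\le L^2$. Also $a_{\ell,k}\lesssim\ell k^{-5/2}$, with a matching lower bound in that range. So the second expression is $\asymp\ell L^{-3}$, which dominates the first. Thus

$$\bar v_\ell\asymp\ell^{-3}L^{-4},\qquad v_\ell\asymp\ell L^{-3}.\tag{10}$$

Four estimates remain. In each, $K$ denotes a sufficiently large absolute constant.

**(a) $\mathcal I_3[S_\downarrow]\gtrsim L^8\ln L$.** Set $\tau=\omega_3\sqrt{\ln L}$ and condition on $\bar f$.

If $\Delta_Q\bar f\le\tau$, then some corner has $y(q)\bar f(q)\le\tau$. Its $L^{10}$ crowd points are misclassified independently, each with probability at least $1/L$.

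If $\Delta_Q\bar f>\tau$, then fitting exception block $j$ requires $\Delta_Q\xi_j<-\tau$. Combining the two cases,

$$\mathrm e^{-\mathcal I_3}\le\mathrm e^{-L^9}+\exp\big(-L^5\tau^2/(2v_3)\big).$$

Equation 10 gives the claim.

**(b) $\mathcal I_L[S_\downarrow]\lesssim L^5\ln L$.** Set $\tau=K\sigma_L\sqrt{\ln L}\le1$. By a union bound, $|\xi_j(q)|\le\tau$ at all datapoints with probability at least $1/2$. By Šidák's inequality, $|\bar f|\le\tau$ at all four corners with probability at least $(\tau/3)^4$. So $|f|\le2\tau$ on the whole dataset with probability at least $L^{-O(1)}$.

Shift $\Delta_Q\bar f$ by $3\tau$, and shift $\Delta_Q\xi_j$ by $-6\tau$ for every exception block. This moves the vector of outputs by $3\tau c$, so the shifted box lies in the correct orthant. By Equations 3 and 10,

$$\mathcal I_L\lesssim\frac{\tau^2}{\bar v_L}+L^5\frac{\tau^2}{v_L}+\ln L\lesssim L^5\ln L.$$

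**(c) $\mathcal I_L[S_\uparrow]\gtrsim L^{19}\ln L$.** There are $N=\binom D2\asymp L^{14}$ squares. Fitting the data requires that, for each square, $\Delta_Q\bar f+\Delta_Q\xi_j>0$ for all $j\le L^7$. By (★), these $N$ events are independent. Splitting each according to whether $\Delta_Q\bar f>\sqrt{v_L\ln L}$ gives

$$\mathrm e^{-\mathcal I_L}\le\Big[\exp\Big(-\frac{v_L\ln L}{2\bar v_L}\Big)+\Big(1-\frac1L\Big)^{L^7}\Big]^N.$$

The claim follows because $v_L/\bar v_L\asymp L^5$.

**(d) $\mathcal I_3[S_\uparrow]\lesssim L^{15}\ln L$.** Write $f_j(q)=f(x(q,j))$. Call the values $f_j(0)$ and $f_j(\pm se_i)$ *anchors*. There are $L^7(2D+1)\le3L^{14}$ anchors, each of unit variance. Split a corner into its two axis components, $q=q'+q''$, and define the remainder

$$R_j(q):=f_j(q)-f_j(q')-f_j(q'')+f_j(0).$$

The four inputs involved have pairwise inner products $1-O(s^2)$, and the same signed combination of the inputs has norm $O(s^2)$. The expansion of $h$ in Lemma 3 gives $\rho_3(t)=t+O((1-t)^{3/2})$. Therefore $\operatorname{Var}R_j(q)=O(s^4)+O(s^3)\lesssim L^{-3}$.

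Set $\tau=K\sqrt{L^{-3}\ln L}\le1$. There are at most $2L^{21}$ remainders, so the probabilities $\mathbb P[|R_j(q)|>\tau]$ sum to at most $1/2$. By Šidák's inequality, all anchors and remainders lie in $[-\tau,\tau]$ with probability at least $\frac12(\tau/3)^{3L^{14}}$. On that event, $|f|\le4\tau$ on the dataset.

Shifting every $\Delta_Q\bar f$ by $5\tau$ moves the box $\{|f|\le4\tau\}$ into the correct orthant. By Equations 3 and 10,

$$\mathcal I_3\lesssim N\tau^2/\bar v_3+L^{14}\ln L\lesssim L^{15}\ln L.$$

**Intermediate depths.** Theorem 1 gives

$$\ell^{-3}\,\mathcal I_3[S_\downarrow]\lesssim\mathcal I_\ell[S_\downarrow]\lesssim(L/\ell)^3\,\mathcal I_L[S_\downarrow],$$

$$(\ell/L)^4\,\mathcal I_L[S_\uparrow]\lesssim\mathcal I_\ell[S_\uparrow]\lesssim\ell^4\,\mathcal I_3[S_\uparrow].$$

Substituting (a)–(d) completes the proof. ∎

### Proof of Theorem 3

The notation of the previous proof is retained. The *posterior* means the joint law of $\bar f,\xi_1,\xi_2,\dots$ conditioned on fitting the sample.

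**A crude bound.** In either dataset, distinct inputs satisfy $|x\cdot x'|\le1-s^2$. For $k=L^3$, the off-diagonal entries of $\Gamma^{\odot k}$ therefore have modulus at most $\mathrm e^{-L}$. The datasets have polynomial size, so $\Gamma^{\odot k}\succeq\mathbb I/2$ for large $L$. Lemma 3 gives $a_{\ell,k}\gtrsim L^{-15/2}$, and hence $\Sigma_\ell\succeq L^{-8}\mathbb I$ for $3\le\ell\le L$.

On any subset of $n'$ points, this eigenvalue bound persists, and $\det\Sigma_\ell\le1$ because the diagonal is one. The Gaussian density is thus at least $(2\pi)^{-n'/2}\exp(-L^8\|z\|^2/2)$, and every orthant has probability at least $(2L^4)^{-n'}$. So any sample $S$ of size $n$ satisfies

$$\mathbb P[f\text{ fits }S]\ge\mathrm e^{-5n\ln L}.\tag{11}$$

**Statement 1.** Spread half of the probability uniformly over the crowd of $S_\downarrow$, and half uniformly over its exceptions. Take $n=\lfloor\eta L^8/\ln L\rfloor$, for a small absolute constant $\eta>0$.

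Deleting datapoints cannot raise information content, so estimate (b) gives $\mathcal B_L\lesssim L^{-3}\ln^2L$. Equation 1 gives $\varepsilon_L\le\mathcal B_L$ with probability at least $1-1/L$.

The sample contains every exception point, except with probability at most $4L^5\exp(-n/(8L^5))\le1/L$. Fix such a sample and work at depth three. The prior probability that $f$ fits it and $\Delta_Q\bar f>1$ is at most

$$\exp(-L^5/(2v_3))=\exp(-\Omega(L^8)).$$

For small $\eta$, Equation 11 then shows that $\Delta_Q\bar f\le1$ with posterior probability at least $1/2$.

In that case some corner has $y(q)\bar f(q)\le1$. At least half of its crowd points are unseen, and together these have test probability at least $1/16$. Their private processes are independent of $\bar f$ and of the training outputs. So each is misclassified with conditional probability at least $\mathbb P[\mathcal N(0,\omega_3^2)>1]\gtrsim1$. Hence $\varepsilon_3\gtrsim1$.

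**Statement 2.** Use the uniform distribution on $S_\uparrow$, with $n=\lfloor\eta L^{19}/\ln L\rfloor$. Estimate (d) and Equation 1 give $\varepsilon_3\le\mathcal B_3\lesssim L^{-4}\ln^2L$ with probability at least $1-1/L$.

Now fix any sample and work at depth $L$. Call a square *weak* if $\Delta_Q\bar f\le\sqrt{v_L}$. By (★), the prior probability that fewer than half of the squares are weak is at most

$$2^N\exp\big(-Nv_L/(4\bar v_L)\big)=\exp(-\Omega(L^{19})).$$

For small $\eta$, Equation 11 shows that at least half of the squares are weak with posterior probability at least $1/2$.

There are $NL^7\asymp L^{21}$ blocks, so the sample touches at most a quarter of them. On the event just described, at least a quarter of all blocks are therefore untouched and belong to weak squares.

For an untouched block $(Q,j)$, property (★) makes $\Delta_Q\xi_j$ independent of $\bar f$ and the training outputs. It falls below $-\sqrt{v_L}$ with probability $\mathbb P[\mathcal N(0,1)>1]$. If this happens and $Q$ is weak, then $\Delta_Q\bar f+\Delta_Q\xi_j<0$, so one of the block's four points is misclassified. Hence

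$$\varepsilon_L\ge\tfrac12\cdot\tfrac14\cdot\tfrac14\cdot\mathbb P[\mathcal N(0,1)>1]\gtrsim1.\qquad∎$$
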